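# Mortal Multi-Armed Bandits with a Finite Pool of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mortal bandit problem, each of $k$ arms lives for a random time with mean $L$ and is then replaced. Chakrabarti, Kumar, Radlinski and Upfal found the best long-run reward $\mu^*$ for deterministic rewards, assuming that an untried arm is always available. We remove this assumption. We give explicit upper and lower bounds on the optimal reward for every payoff distribution and every $k$ and $L$. They show that, as $k$ grows, the optimal regret per step is $(1+o(1))E(M-\mu^*)^+$ uniformly in $L\ge2$, where $M$ is the best live payoff.

For Bernoulli rewards and payoff distributions with a power-law tail at 1, we also find the leading constant of the optimal regret, outside a sequence of transition points and very small pools. In small pools the regret is $jk/L$ to first order, where the integer $j$ increases in steps as the pool shrinks.

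## 1 Introduction

An ad server learns the value of an ad by displaying it, and what it learns becomes useless when the campaign ends. Chakrabarti et al. [5] modeled this as a *mortal multi-armed bandit*. There are $k$ arms, with payoffs drawn from a distribution $F$. Each arm dies with probability $p=1/L$ per step and is replaced. Their main theorem bounds the long-run reward by a number $\mu^*$ that depends only on $F$ and $L$. Their algorithm DETOPT attains $\mu^*$ in the *state-aware* case, where a pull reveals the payoff.

That analysis assumes that untried arms never run out. A pool of $k$ arms, however, supplies only $k/L$ new arms per step, so an algorithm may have to return to arms it has passed over. The bound $\mu^*$ does not reflect this, and it can exceed the expected payoff of the best live arm.

In this paper we analyze the finite pool itself. We prove that, for all $F$, $k$ and $L$, the optimal state-aware reward satisfies

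$$\mu^*-(1-p)^k\int_0^{\mu^*}F^k\,dx\;\le\;V_{\rm det}\;\le\;\mu^*-\int_0^{\mu^*}F^k\Big[1-kp\big(1+(k-1)(1-F)\big)\Big]^+dx. \tag{1}$$

The right side never exceeds $\mu^*$, and letting $k\to\infty$ recovers the value found in [5]. A simple threshold algorithm earns at least the left side. If $F$ has no atom at the top of its support, the regret of this algorithm is optimal to a factor $1+o(1)$ whenever $k+L\to\infty$ with $k,L\ge2$. When $k\to\infty$, this holds for every $F$.

We then turn to the *state-oblivious* case, where rewards are Bernoulli and [5] reuses the bound $\mu^*$. We prove stronger bounds and give an algorithm that matches their leading constants. For uniform payoffs and $k\sim\kappa\sqrt L$, the optimal regret is asymptotic to $\big(\sqrt2-(1-e^{-\sqrt2\kappa})/\kappa\big)/\sqrt L$. For $k=L^\alpha$ with $\frac1{j+2}<\alpha<\frac1{j+1}$ and $j\ge1$ an integer, it is asymptotic to $jk/L$.

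## 2 Modeling a finite pool

There are $k$ slots, each holding one arm, and all arms are new at step 1. Between consecutive steps each slot is independently *renewed* with probability $p=1/L<1$: its arm dies and a new one takes its place. This is the timed death model of [5]. Payoffs are independent copies of $X\in[0,1]$, whose distribution function $F$ is not a point mass. We write $\bar F=1-F$, $m=E[X]$, and $b$ for the top of the support.

At each step the algorithm pulls one live arm. The first pull of an arm *opens* it. In the state-aware case a pull returns the payoff. In the state-oblivious case each arm carries a *tape* of independent Bernoulli$(X)$ outcomes, its $r$th pull returns the $r$th entry, and a zero is a *failure*. The algorithm knows $F$, $k$, $L$ and the horizon $T$. It sees renewals and rewards, and may randomize.

Let $X_t$ be the payoff of the arm pulled at step $t$, and $M_t$ the best live payoff. Each $M_t$ is distributed as a variable $M$ with distribution function $F^k$. Write $\langle Z_t\rangle=\frac1T\sum_{t\le T}E[Z_t]$. The optimal reward and optimal regret per step are

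$$V=\limsup_{T\to\infty}\ \sup_{\text{algorithms}}\langle X_t\rangle,\qquad \rho=E[M]-V.$$

The subscripts det and sto mark the state-aware and state-oblivious cases. The regret of a given algorithm is $\limsup_T\langle M_t-X_t\rangle$. We always let $T\to\infty$ first, and terms $O(1/T)$ are uniform over algorithms.

We use two immediate properties of the model.

**(P1)** Given the history and the current choice of arm, the live arms are independent. Each has the prior law conditioned on its own observed rewards. Their remaining lifetimes, counting the current step, are geometric with mean $L$ and independent of all this.

**(P2)** The $k$ arms present at step $t$, together with their tapes, are i.i.d. and independent of the pattern of renewals.

## 3 Related work

The closest work is [5]. With a finite pool its model is a restless bandit in the sense of Whittle [15]. Min and Russo [10] include this model among their examples, and bound regret from above through the entropy rate of the optimal action. Jedor et al. [7] study greedy rules for it experimentally. Tracà et al. [12] use information about remaining lifetimes, and Jia et al. [8] consider short-lived arms with many plays per round. To our knowledge, the leading constant of the optimal regret in a finite mortal pool has not been determined before.

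Our accounting comes from search theory. The number $\mu^*$ is a reservation value, and our state-aware algorithm runs Weitzman's rule [14] indefinitely. Capping payoffs at the reservation value follows Kleinberg, Waggoner and Weyl [9], and is related to Weber's prevailing charges [13]. Pandora's problem and its variants with time constraints [1] end with a single selection. Here search never ends, each inspection displaces a pull, and inspections can be saved for moments when the pool is poor. Lemma 2 controls this last effect.

For infinitely many immortal Bernoulli arms, sharp constants are due to Berry et al. [3], Bonald and Proutière [4], and Chan and Hu [6]. Bayati et al. [2] give the order of the regret for $k$ immortal arms, up to logarithms. Our state-oblivious algorithm takes its short initial test from [3, 4]. It takes the comparison of confidence bounds with a target, and the target $z_1$ below, from [6]. The idea that trying an arm costs one failure also comes from these papers. Square-root confidence intervals go back to Okamoto [11].

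## 4 Upper bounds on reward in a finite pool

Let $H(\lambda)=E(X-\lambda)^+$, and let $\mu^*\in(m,b)$ be the unique root of

$$\mu^*-m=(L-1)H(\mu^*). \tag{2}$$

The bound of [5] is the maximum over $\mu$ of

$$\Gamma(\mu)=\frac{m+(L-1)E[X;X\ge\mu]}{1+(L-1)\Pr(X\ge\mu)}.$$

This maximum is $\mu^*$. Indeed, $\Gamma(\mu)-\mu^*$ has the sign of $m-\mu^*+(L-1)E[X-\mu^*;X\ge\mu]$, which is at most zero and vanishes at $\mu=\mu^*$.

The following quantities appear throughout:

$$\Psi(\lambda)=E(M-\lambda)^+,\qquad K(\lambda)=\frac{kp}{1+k\bar F(\lambda)},$$

$$J(x)=F(x)^k\big(1+(k-1)\bar F(x)\big),\qquad I_k=\int_0^b(1+k\bar F)^2e^{-k\bar F}\,dx.$$

By bounded convergence, $I_k\to0$ as $k\to\infty$. We have $k\bar F/(1+k\bar F)\le1-F^k\le k\bar F$ and $J\le(1+k\bar F)e^{-k\bar F}\le1$. Since $\bar F$ is nonincreasing, integration gives, for $0\le\lambda\le b$,

$$L\,H(\lambda)K(\lambda)\le\Psi(\lambda)\le kH(\lambda),\qquad kp\int_0^\lambda J\,dx\le K(\lambda)I_k. \tag{3}$$

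### 4.1 The state-aware case

**Theorem 1.** *For every $F$, $k$ and $L$,*

$$V_{\rm det}\le E\min(M,\mu^*)+\int_0^{\mu^*}\min\{F^k,\,kpJ\}\,dx.$$

Since $E\min(M,\mu^*)=\mu^*-\int_0^{\mu^*}F^k\,dx$, this is the upper bound in (1). The proof rests on a limit to how much exploration can be done while the pool is poor.

**Lemma 2.** *In either reward model, suppose some pulls are called early, each being among the first $n$ pulls of its arm. Then for every algorithm and every $\lambda\in[0,1]$,*

$$\big\langle(\lambda-M_t)^+\mathbf 1\{\text{pull }t\text{ is early}\}\big\rangle\le\int_0^\lambda\min\{F^k,\,nkpJ\}\,dx+\frac{nk}T.$$

*Proof.* Fix $x$. An arm receives at most $n$ early pulls at steps with $M_t\le x$, and none unless it is alive at such a step. Count each such arm at the first such step $t$ of its life. At most $k$ arms are counted at $t=1$.

If the arm in slot $i$ is counted at $t\ge2$, one of two events occurs.

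- Slot $i$ was just renewed and $M_t\le x$. This has probability $pF(x)^k$.
- Another slot held a payoff above $x$ at step $t-1$, that slot was renewed, and $M_t\le x$. This has probability at most $(k-1)\bar F(x)\,p\,F(x)^k$.

Hence $\langle\mathbf 1\{\text{early},\,M_t\le x\}\rangle\le nkpJ(x)+nk/T$. This average is also at most $F(x)^k$. Integrate over $x\in[0,\lambda]$. $\square$

For a level $\lambda$, define the *surplus* $S_t$ to be $X_t-\lambda$ for an early pull and $(X_t-\lambda)^+$ for any other pull. Then

$$X_t\le\min(M_t,\lambda)+(\lambda-M_t)^+\mathbf 1\{\text{early}\}+S_t, \tag{4}$$

with equality if the pull is early, if $X_t\ge\lambda$, or if $X_t=M_t$.

*Proof of Theorem 1.* Take $\lambda=\mu^*$ and call only first pulls early. An opened arm with $D$ steps left has total surplus at most $X-\mu^*+(D-1)(X-\mu^*)^+$. By (P1) and (2), this has conditional mean zero at the moment of opening. Thus $\langle S_t\rangle\le0$. Average (4) and apply Lemma 2 with $n=1$. $\square$

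The next statement converts this into a regret bound, and supplements it for bounded $k$.

**Proposition 3.** *(a) For all $k$ and all $L\ge2$, $\rho_{\rm det}\ge\big(1-2I_k/H(m)\big)\Psi(\mu^*)$.*

*(b) If $\Pr(X=b)=0$ and $k\ge2$ is fixed, then $\rho_{\rm det}\ge(1-o(1))\,kp\,(E[M]-m)$ as $L\to\infty$.*

*Proof.* (a) Theorem 1 and (3) give $\rho_{\rm det}\ge\Psi(\mu^*)-K(\mu^*)I_k$. By (2) and (3), $\Psi(\mu^*)\ge(\mu^*-m)K(\mu^*)$. For $L\ge2$ we have $\mu^*-m\ge H(\mu^*)\ge H(m)-(\mu^*-m)$, so $\mu^*-m\ge H(m)/2$.

(b) Fix an integer $d$. Call $(t,i)$ a *lone birth* if slot $i$ is renewed just before step $t$, and no other renewal occurs just before any of the steps $t,\dots,t+d-1$. This has probability $p(1-p)^{kd-1}$. The $d$-step windows of distinct lone births are disjoint.

Condition on all randomness except the newborn's payoff $X$. This determines the best other payoff $M'$ and the time of the newborn's first pull. If that pull lies in the window, it has expected regret $E[(M'-X)^+\mid M']$. Otherwise each step of the window has expected regret at least $H(M')$. Therefore

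$$\rho_{\rm det}\ge kp(1-p)^{kd-1}\,E\min\big\{E[(M'-X)^+\mid M'],\ dH(M')\big\}.$$

Let $L\to\infty$ and then $d\to\infty$. Since $H(M')>0$ almost surely, the expectation tends to $E(M'-X)^+=E[M]-m$. $\square$

### 4.2 The state-oblivious case

Let $\theta=1-X$ be the failure probability of an arm, let $G$ be its distribution function, and write $\theta_t=1-X_t$. As in [4, 6], we assume that for some $a,\beta>0$,

$$G(y)=\int_0^yg\quad\text{for small }y,\qquad g(y)\sim a\beta y^{\beta-1}\quad\text{as }y\to0. \tag{5}$$

For $0<c\le\ln L$ and large $L$, define $z_c$, $\Psi_c$ and $s$ by

$$L\,E(z_c-\theta)^+=c,\qquad\Psi_c=\Psi(1-z_c),\qquad s=\frac{\beta\ln(L/k)}{\ln k}.$$

Then $z_c=\Theta\big((c/L)^{1/(\beta+1)}\big)$ and $kp=k^{-s/\beta}$. By (3), $\Psi_c\le ck/L$.

**Theorem 4.** *Assume (5), and let $k,L\to\infty$.*

*(a) $\rho_{\rm sto}\ge(1-o(1))\Psi_1$.*

*(b) If $j=j(k,L)$ is a positive integer with $j\le(1-\gamma)s$ for a fixed $\gamma\in(0,1)$, then $\rho_{\rm sto}\ge(1-o(1))\,jk/L$.*

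*Proof.* Write $m_r=E[X^r]$, which tends to zero as $r\to\infty$.

(a) Fix $n$ and $\eta\in(0,1-m)$. Put $c=1-m_n-\eta\in(0,1)$, $z=z_c$ and $\lambda=1-z$. Call a pull early if it is among the first $n$ pulls of its arm and the arm has not failed before.

For $0\le r<n$, let $m_rv_r$ be the expected number of early pulls that are the $(r+1)$st pull of their arm. At such a pull the payoff has law $x^r\,dF(x)/m_r$, so the pull succeeds with probability $m_{r+1}/m_r$. Hence $v_0\ge v_1\ge\dots\ge v_{n-1}$. The expected total surplus of early pulls is

$$\sum_{r<n}v_rE[X^r(z-\theta)]\le nzv_0-\sum_{r<n}v_r(m_r-m_{r+1})\le nzv_0-\eta v_0-cv_{n-1}.$$

Any other pull of an arm comes after an early failure or after an early $n$th pull. Bounding the number of these pulls by the remaining lifetime, their expected total surplus is at most

$$L\sum_{r<n}v_rE[X^r\theta(z-\theta)^+]+Lv_{n-1}E[X^{n-1}(z-\theta)^+]\le nzv_0+cv_{n-1}.$$

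The sum of the two bounds is $(2nz-\eta)v_0$, which is at most zero for large $L$. Now (4), Lemma 2 and (3) give

$$\rho_{\rm sto}\ge\Psi_c-nK(\lambda)I_k\ge(1-nI_k/c)\Psi_c.$$

The ratio $\Psi(\lambda)/H(\lambda)$ is the average of $\sum_{i<k}F(x)^i$ over $x>\lambda$ with weight $\bar F(x)$. It is therefore nondecreasing in $\lambda$, so $\Psi_c\ge c\Psi_1$. Finally, $c$ can be made arbitrarily close to 1.

(b) Fix a positive integer $A$ and $\varepsilon\in(0,1)$. Put $n=Aj$, and call the first $n$ pulls of each arm early. Choose $y$ with $kG(2y)=\varepsilon$, so that $y=\Theta(k^{-1/\beta})$. An arm is *undecided* while it has had fewer than $n$ pulls and fewer than $j$ failures. Let $U_t$ count the live undecided arms not pulled at step $t$, and let $R=\langle M_t-X_t\rangle$.

We first show that leaving arms undecided is costly. An undecided arm has $\theta\le y$ with posterior probability at least

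$$\pi=E[\theta^{j-1}X^n;\ \theta\le y].$$

The regret of a step is at least $y$ if an unpulled arm has $\theta\le y$ and all other live arms have $\theta>2y$. These events are disjoint for different slots. For a given slot, the condition on the other arms fails with unconditional probability at most $\varepsilon$. The independence in (P1) therefore gives

$$R\ge y\pi\big(\langle U_t\rangle-k\varepsilon\big). \tag{6}$$

Deciding arms is also costly. For each arm, let $Z$ be the smaller of $j$ and the number of failures in the first $n$ entries of its tape. Splitting these entries into $j$ blocks of length $A$ shows that $E[Z]\ge j(1-m_A)$. An arm that becomes decided shows at least $Z$ failures on early pulls.

In expectation at least $kpT$ arms are born. Those never decided either die undecided or are alive at step $T$, so their expected number is at most $pT(\langle U_t\rangle+1)+k$. Counting early failures gives

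$$\langle\theta_t\mathbf 1\{\text{early}\}\rangle\ge jkp(1-m_A)-jp(\langle U_t\rangle+1)-jk/T.$$

The regret of a step is $\theta_t-(1-M_t)\ge0$. By Lemma 2 and (3) with $\lambda=1$, we have $\langle(1-M_t)\mathbf 1\{\text{early}\}\rangle\le nkpI_k+O(1/T)$. Combining these facts with (6),

$$R\Big(1+\frac{jp}{y\pi}\Big)\ge jkp\Big(1-m_A-\varepsilon-\frac1k-AI_k\Big)-O(1/T).$$

For a constant $c_0>0$ and large $k$,

$$y\pi\ge y(y/2)^{j-1}(1-y)^{Aj}\big(G(y)-G(y/2)\big)\ge(c_0y)^j/k.$$

Hence $jp/(y\pi)\le kp\,(2/(c_0y))^j=k^{((1+o(1))j-s)/\beta}\to0$. Letting $A\to\infty$ and $\varepsilon\to0$ completes the proof. $\square$

## 5 Bandit algorithms for a finite pool

We now give algorithms that match these bounds. Both open a new arm only when no opened arm meets a target. Both return to earlier arms when the unopened ones run out.

### 5.1 The state-aware case

---
**Algorithm** DETRECALL

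**input:** distribution $F$, expected lifetime $L$

Compute $\mu^*$ from (2). At each step:

1. If no opened live arm has payoff above $\mu^*$ and an unopened arm exists, pull an unopened arm.
2. Otherwise, pull the opened live arm with the largest payoff.

---

**Theorem 5.** *For every $F$, $k$ and $L$,* DETRECALL *satisfies*

$$\liminf_{T\to\infty}\langle X_t\rangle\ge E\min(M,\mu^*)+\big(1-(1-p)^k\big)E(\mu^*-M)^+.$$

*This is the lower bound in (1). In particular, the regret of* DETRECALL *is at most $\Psi(\mu^*)$.*

*Proof.* Take $\lambda=\mu^*$ and call only first pulls early. On a repeat pull, either $X_t>\mu^*$, or all arms are opened and $X_t=M_t$. So (4) holds with equality at every step.

An arm with payoff above $\mu^*$ is pulled at every step from its opening to its death. The surplus bound in the proof of Theorem 1 is therefore exact, except for at most one arm cut off at step $T$. Thus $\langle S_t\rangle\ge-L/T$.

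If $M_t\le\mu^*$ and some slot has just been renewed, the pull is early. By (P2), the middle term of (4) has mean at least $(1-(1-p)^k)E(\mu^*-M)^+$. $\square$

**Corollary 6.** *(a) For all $F$, $k$ and $L$, the two sides of (1) differ by at most $\min\{k/L,\,F(\mu^*)^k\}$, and the left side is at least $1-1/e$ times the right.*

*(b) For every $F$, as $k\to\infty$, both $\rho_{\rm det}$ and the regret of* DETRECALL *equal $(1+o(1))E(M-\mu^*)^+$, uniformly in $L\ge2$.*

*(c) If $\Pr(X=b)=0$, $k\ge2$ is fixed and $L\to\infty$, both equal $(1+o(1))(E[M]-m)\,k/L$.*

*Proof.* (a) The difference is at most the integral in Theorem 1. For the ratio, write both sides of (1) as integrals over $[0,\mu^*]$, and put $u=kp+k\bar F(x)$. The left integrand is at least $1-e^{-u}$, and the right one is at most $\min(1,u)$.

(b) Combine Proposition 3(a) and Theorem 5.

(c) By Theorem 5, (2) and (3), the regret is at most

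$$\frac{k(\mu^*-m)}{L-1}-\big(1-(1-p)^k\big)(\mu^*-E[M])=kp(E[M]-m)+O(p^2).$$

Proposition 3(b) matches this. $\square$

Parts (b) and (c) together give the optimality as $k+L\to\infty$ stated in the introduction.

### 5.2 The state-oblivious case

The next algorithm rejects an arm that fails $j$ times during a short trial. It ranks the other opened arms by a lower confidence bound on $\theta$.

---
**Algorithm** STOCHRECALL

**input:** distribution $F$, expected lifetime $L$, integer $j\ge1$

Set $z=z_j$, $n=\lceil(\ln L)^{1+3/\beta}\rceil$ and $\delta_r=2\sqrt{\ln(L+r)/r}$.

An arm that has failed $j$ times within its first $n$ pulls is *rejected* and has index $\infty$. Any other opened arm, with $f$ failures in $r$ pulls, has index $B=\big((\sqrt{f/r}-\delta_r)^+\big)^2$.

At each step:

1. If no opened live arm has index at most $z$ and an unopened arm exists, pull an unopened arm.
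2. Otherwise, pull the opened live arm with the smallest index.

---

**Theorem 7.** *Assume (5), $L\to\infty$ and $\ln k/\ln\ln L\to\infty$. If $1\le j\le\ln L$ and $j+1\ge(1+\gamma)s$ for a fixed $\gamma>0$, then the regret of* STOCHRECALL *is at most $(1+o(1))\Psi_j$.*

*Proof.* Write $K=K(1-z)=kp/(1+kG(z))$. Then $K\ge p/2$, and $\Psi_j\ge jK$ by (3). It suffices to bound the regret by $\Psi_j+o(jK)$. Below, $C$ denotes constants depending only on $F$.

Let $f_r$ count the failures in the first $r$ entries of an arm's tape. Call the arm *valid* if $|\sqrt{f_r/r}-\sqrt\theta|\le\delta_r$ for all $r\ge1$. The Bernoulli divergence satisfies $\mathrm{kl}(u,\theta)\ge(\sqrt u-\sqrt\theta)^2$. By the Chernoff bound, given $\theta$, an arm is invalid with probability at most $\sum_r2(L+r)^{-4}\le L^{-3}$.

Call an arm *sound* if it is valid and $f_n<j$. Then

$$\Pr(\text{not sound}\mid\theta)\le(n\theta)^j+L^{-3}. \tag{7}$$

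After $r\ge1$ pulls, the index of a sound arm satisfies

$$\sqrt\theta-2\delta_r\le\sqrt B\le\sqrt\theta. \tag{8}$$

A sound arm also has $\theta\le\bar\theta:=(\sqrt{j/n}+\delta_n)^2=O\big((\ln L)^{-3/\beta}\big)$.

Put $y_1=1/(4n)$ and $\tilde G(y)=\Pr(\theta\le y,\ \text{sound})$. By (7), $\tilde G\ge G/2$ on $[0,y_1]$. Also $nz\to0$, so $z\le y_1$ for large $L$.

Let $Y_t=1-M_t$. Let $\tilde Y_t$ be the smallest $\theta$ among sound live arms, or 1 if there are none, and put $W_t=\max(\tilde Y_t,z)$. Considering the cases $\theta_t<z$ and $\theta_t\ge z$ gives

$$M_t-X_t\le(z-Y_t)^++\big[W_t-\max(Y_t,z)\big]-(z-\theta_t)^++(\theta_t-W_t)^+. \tag{9}$$

The first term has mean $\Psi_j$. We treat the other three in order.

*Step 1: good arms that are missed.* The second term has mean $\int_z^1\Pr(Y_t\le y<\tilde Y_t)\,dy$. The range $y>y_1$ contributes at most $e^{-kG(y_1)/2}=o(p)$, since $k$ exceeds every power of $\ln L$.

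For $z\le y\le y_1$, put $u=kG(y)$. The event requires an unsound arm with $\theta\le y$ in one slot, and no sound arm with $\theta\le y$ in the others. Its probability is at most $u\big((ny)^j+L^{-3}\big)e^{-u/4}$. The $L^{-3}$ part contributes $o(p)$. For the rest, split $e^{-u/4}$ into three equal factors and use $y\le C(u/k)^{1/\beta}$ together with

$$u^{1+j/\beta}e^{-u/12}\le(Cj)^{Cj},\qquad e^{-u/12}\le\frac C{1+kG(z)},\qquad\int_0^{y_1}e^{-u/12}dy\le Ck^{-1/\beta}.$$

Since $nj=k^{o(1)}$, the contribution is at most

$$\frac{(Cnj)^{Cj}\,k^{-(j+1)/\beta}}{1+kG(z)}=K\cdot k^{(s-(1-o(1))(j+1))/\beta}=o(K).$$

*Step 2: good arms that are kept.* Let $\omega=\langle\mathbf 1\{\text{pull }t\text{ opens an arm}\}\rangle$. When an arm is opened, every other opened live arm has index above $z$, and indices change only through pulls. By (8), a sound arm with $\theta\le z$ is therefore pulled at every step from its opening to its death. At most one such arm is cut off at step $T$. By (P1) and (7),

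$$\langle(z-\theta_t)^+\rangle\ge\omega L\,E[(z-\theta)^+;\ \text{sound}]-L/T\ge(1-o(1))\,j\omega-L/T.$$

Counting the pulls of the same arms gives $\omega L\tilde G(z)\le1+L/T$. Counting births gives $\omega\le kp+k/T$. Together these imply

$$\omega\le3K+O(1/T). \tag{10}$$

*Step 3: the cost of testing.* Call $(\theta_t-W_t)^+$ the cost of pull $t$. Three kinds of pull are easy to handle.

- A rejected arm is pulled only when all live arms are rejected. Then $W_t=1$ and the cost is zero.
- Pulls among the first $n$ of an arm not yet rejected produce at most $j$ failures per opened arm. The cost of each is at most its failure probability, so they contribute at most $j\omega$ to the average.
- By (P1), pulls of invalid arms contribute at most $\omega L\cdot L^{-3}$.

Each *remaining* pull is of a sound arm that has already had $r\ge n$ pulls. Its index satisfies $B\le W_t$. Indeed, if a sound arm attaining $\tilde Y_t$ is opened, then $B\le\tilde Y_t$ by (8). If that arm is unopened, then $B\le z$, because the algorithm chose not to open an arm.

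Suppose a remaining pull has $W_t=w<\theta$. By (8), $\sqrt\theta-\sqrt w\le2\delta_r$, and so $(\theta-w)^2/\theta\le16\delta_r^2$. Since $\delta_r$ decreases in $r$, any $d$ or fewer remaining pulls of one arm, all made with $W_t=w$, cost in total at most

$$Q(\theta,w,d)=\mathbf 1\{w<\theta\le\bar\theta\}\,(\theta-w)\sum_{r=1}^d\mathbf 1\big\{(\theta-w)^2/\theta\le16\delta_r^2\big\}.$$

For $\theta>w$, the derivative of $(\theta-w)^2/\theta$ is at least $(\theta-w)/\theta$. Integrating against the prior density gives

$$E\,Q(\theta,w,d)\le\sup_{0<x\le\bar\theta}xg(x)\sum_{r\le d}16\delta_r^2\le C\bar\theta^\beta\ln^2(L+d).$$

So if $D$ is an independent geometric variable with mean $L$, then $\xi:=\sup_wE\,Q(\theta,w,D)=O(1/\ln L)$. Applying (P1) at each opening, the remaining pulls with $W_t=z$ contribute at most $\xi\omega$.

Now consider a remaining pull of slot $i$ with positive cost and $W_t>z$. Then $W_t=\tilde Y^{(i)}_t$, where $\tilde Y^{(i)}_t$ is defined like $\tilde Y_t$ but omits slot $i$. Cut time into maximal *stretches* on which both $\tilde Y^{(i)}_t$ and the arm in slot $i$ are unchanged. The payoff and remaining lifetime of the arm in slot $i$ at step $t$ are jointly independent of $\tilde Y_t^{(i)}$ and the event that a stretch starts at $t$. Hence the remaining pulls of slot $i$ in a stretch with value above $z$ have expected cost at most $\xi$.

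Put $P_0=\Pr(\tilde Y^{(i)}_t>z)=(1-\tilde G(z))^{k-1}\le e^{-kG(z)/4}$. A stretch with value above $z$ can start at $t\ge2$ in four ways.

- Slot $i$ is renewed. This has probability $pP_0$.
- The value falls, so the arm attaining the new value is newborn. By (P2), this has probability at most $pP_0$.
- The value rises from above $z$, so the arm attaining the old value dies. This has probability at most $pP_0$.
- The value rises from at most $z$, so a sound arm with $\theta\le z$ dies. This has probability at most $kG(z)\,pP_0$.

Summing over slots, these stretches start at rate at most $kp(3+kG(z))e^{-kG(z)/4}=O(K)$. They contribute $O(\xi K)+O(1/T)$ to the average cost.

*Conclusion.* By Step 3 and (10), the last term of (9) averages at most $j\omega+o(K)+O(1/T)$. By Step 2 and (10), the third term cancels $j\omega$ up to $o(jK)+O(1/T)$. With Step 1, the regret is at most $\Psi_j+o(jK)$. $\square$

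**Corollary 8.** *Assume (5), $L\to\infty$, $\ln k/\ln\ln L\to\infty$ and $s\to\sigma\in[-\beta,\infty]$. Then*

$$\rho_{\rm sto}\sim\begin{cases}E(M-1+z_1)^+&\text{if }\sigma<2,\\ \lfloor\sigma\rfloor\,k/L&\text{if }1<\sigma<\infty\text{ and }\sigma\text{ is not an integer},\\ s\,k/L&\text{if }\sigma=\infty.\end{cases}$$

*If $\sigma\ge2$ is an integer, then $\sigma-1-o(1)\le\rho_{\rm sto}L/k\le\sigma+o(1)$.*

*Proof.* For $\sigma<2$, use Theorem 4(a) and Theorem 7 with $j=1$. In the other cases, use Theorem 4(b), Theorem 7 and $\Psi_j\le jk/L$. For non-integer $\sigma$, take $j=\lfloor\sigma\rfloor$ in both theorems. For integer $\sigma$, take $j=\sigma-1$ and $j=\sigma$ respectively. For $\sigma=\infty$, take $j=\lfloor(1-\gamma)s\rfloor$ and $j=\lceil(1+\gamma)s\rceil=o(\ln L)$, and let $\gamma\to0$. $\square$

## 6 Evaluation of the bounds

We evaluate the formulas on the two synthetic payoff distributions used in [5].

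**Uniform payoffs.** Here $\mu^*=1/(1+\sqrt p)$ and $\int_0^1J\,dx\le2/k$. For every $k$ and $L$, Theorems 1 and 5 give

$$0\le V_{\rm det}-\Big(\mu^*-\frac{(\mu^*)^{k+1}}{k+1}\Big)\le\frac2L.$$

We have $\beta=1$ and $z_1=\sqrt{2/L}$. If $L\to\infty$ and $k/\sqrt L\to\kappa\in(0,\infty)$, Corollaries 6 and 8 give

$$\sqrt L\,\rho_{\rm det}\to1-\frac{1-e^{-\kappa}}\kappa,\qquad\sqrt L\,\rho_{\rm sto}\to\sqrt2-\frac{1-e^{-\sqrt2\kappa}}\kappa.$$

The ratio of the second limit to the first tends to $\sqrt2$ as $\kappa\to\infty$, and to 2 as $\kappa\to0$.

For $k=L^\alpha$ with $\frac1{j+2}<\alpha<\frac1{j+1}$ and $j\ge1$, we get $\rho_{\rm det}\sim k/(2L)$ and $\rho_{\rm sto}\sim jk/L$. Since $\rho_{\rm det}\le k/(L-1)$ always, the $\Omega(\sqrt p)$ regret bound of [5, Corollary 5] requires a pool of size $\Omega(\sqrt L)$.

**Beta payoffs.** For the beta$(1,3)$ distribution, $G(y)=y^3$. Take $k=1000$, the pool size simulated in [5], and $L=10^5$. Then $\mu^*\approx0.928$, which exceeds $E[M]\approx0.911$. Both sides of (1) equal $0.905$ to three decimals.

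## 7 Conclusions

We have extended the reward bound for mortal bandits from an unlimited supply of new arms to a pool of any size. In the state-aware case, the bounds hold for every payoff distribution, and a threshold rule with recall has asymptotically optimal regret. In the state-oblivious case, the leading constant is set by the number of failures an arm must show before it is rejected.

We do not claim that DETRECALL is exactly optimal for fixed $k$ and $L$. The state-oblivious constant remains undetermined at integer $\sigma\ge2$, for pools of polylogarithmic size, and for distributions that violate (5), including those with $b<1$.
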